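# Age of Information in UAV Grid Patrols: A 9/7-Approximation and a PTAS for Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) that inspects a grid must keep its information about every point of every line fresh. We study the minimization of the time-average Age of Information (AoI) over the edges of a connected undirected graph, for a single unit-speed UAV that turns only at nodes. Wang and Xu proved that repeating a Chinese postman route is a 2-approximation. We derive a lower bound in terms of the postman length that holds for all policies, periodic or not. Refining this bound on bridges, we prove that every postman route is a 9/7-approximation and that no smaller constant holds for all postman routes. For graphs that exclude a fixed minor, including planar graphs, we give a polynomial-time approximation scheme (PTAS). Finally, we show that general graphs admit no PTAS unless P = NP, even with unit edge lengths.

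## 1. Introduction

Power lines, roads and pipelines can fail anywhere along their length, and a patrolling UAV learns of a failure only when it next passes the spot. The Age of Information [1] of a location, here the time since its last inspection, measures how outdated the operator's knowledge is. A natural goal is to minimize this age, integrated over the grid and averaged over time.

This goal differs from that of the Chinese Postman Problem (CPP), which asks for a shortest closed walk through all edges [2]. The AoI depends on how the visits to each point are spaced. A good policy may therefore have a long period and visit different edges at different rates. Any performance guarantee for a short route must account for such competitors.

Earlier studies of patrolling often place the targets at nodes. For example, Tripathi, Talak and Modiano [3] study the AoI of nodes, and Alamdari, Fata and Smith [4] study their maximum weighted latency. Wang and Xu [5] introduced the edge problem considered here. For a graph of total length $L$, they proved the lower bound $L^2/2$. They deduced that postman routes and Eulerian cycles of the doubled graph are both 2-approximations, and they left the complexity of the problem open. We know of no later improvement of their ratio.

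The closest result for another objective is due to Lidbetter [6]. He improved the ratio of the random postman tour in Gal's search game from 2 to 4/3 by treating bridges separately from the other edges. We use the same estimate of the postman length. His lower bound concerns a single search from a fixed root for an adversarial target, and it does not hold for the time-average age.

Our contributions are as follows.

- *(A stronger lower bound):* If the postman length is $T$, every policy has AoI at least $L^2/2+(T-L)^2/6$. The coefficient $1/6$ is best possible (Lemma 3 and Example 1).
- *(The exact ratio of the CPP scheme):* On every connected graph, every postman route is within a factor $9/7$ of the optimum. This is the exact worst-case ratio of postman routes (Theorem 1).
- *(Near-optimal routes on planar grids):* On graphs that exclude a fixed minor, a route within any fixed factor greater than 1 of the optimum can be found in polynomial time (Theorem 2).
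- *(Problem complexity):* On general graphs, approximation within some constant factor greater than 1 is NP-hard (Theorem 3).

Section 2 states the problem and proves the general lower bound. Section 3 analyzes the approximation schemes, Section 4 proves hardness, and Section 5 concludes. Two elementary calculations are deferred to the appendices.

## 2. The AoI-Minimization Problem

We use the model of [5]. Let $\mathcal G=(V,E)$ be a connected simple graph with positive edge lengths $l(e)$, which are rational in algorithmic statements. Let $X$ be the set of all points on its edges, and let $L=l(E)>0$. A *policy* moves the UAV at unit speed, without stopping and without turning inside an edge.

The age $\Delta(x,t)$ is the time since $x$ was last visited, with bounded nonnegative initial values. The AoI of a policy $\pi$ and the optimal AoI are

$$
\overline\Delta(\pi)=\liminf_{H\to\infty}\frac1H\int_0^H\!\!\int_X\Delta(x,t)\,dx\,dt,
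\qquad \Delta^*=\inf_\pi\overline\Delta(\pi).
$$

A *route* is a closed walk that traverses every edge and is repeated forever. We place no limit on the number of traversals of an edge. A *postman route* is a shortest route, and $T$ denotes its length. Equivalently, $T$ is the least length of a multigraph with even degrees that consists of one or more copies of each edge. A postman route uses each edge once or twice, so $L\le T\le2L$.

Fix a route $R$ with period $P$, and let $\gamma(t)$ be the position of the UAV at time $t\in\mathbb R$. The *gaps* of a point $x$ are the time intervals between consecutive visits to $x$. We write $\sum_{a\text{ at }x}$ for a sum over the gap lengths in one period. Nodes have measure zero and are ignored in integrals. Define:

- $g(t)$, the time since the previous visit to $\gamma(t)$;
- $y(t,\lambda)$, the length of the set of points not visited during $[t-\lambda,t]$.

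Let $\mathbb E$ denote the average over $t$ in one period, and let $a_+=\max\{a,0\}$. Then

$$
\overline\Delta(R)=\frac1{2P}\int_X\sum_{a\text{ at }x}a^2\,dx
=\mathbb E\int_0^\infty y(t,\lambda)\,d\lambda. \tag{1}
$$

Each visit ends one gap and the speed is one. Hence every continuous function $\varphi$ satisfies

$$
\mathbb E\,\varphi(g)=\frac1P\int_X\sum_{a\text{ at }x}\varphi(a)\,dx. \tag{2}
$$

In particular,

$$
\mathbb E\,g=L,\qquad \mathbb E\,g^2=2\overline\Delta(R),\qquad
\mathbb E\,y(t,\lambda)=\mathbb E(g-\lambda)_+ . \tag{3}
$$

The first identity is a form of Kac's return-time formula. The lower bound $L^2/2$ of [5] comes from the inequality

$$
y(t,\lambda)\ge(L-\lambda)_+ . \tag{4}
$$

We first show that routes approximate arbitrary policies.

**Lemma 1.** *For every $H>0$ there is a route $R$ of period at most $H+5L$ with*

$$\sqrt{\overline\Delta(R)}\le\sqrt{\Delta^*}+4\sqrt{L^3/H}.$$

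*In particular, $\Delta^*$ is the infimum of the AoI over routes.*

*Proof.* For any $\kappa>0$, some policy accumulates age at most $H(\Delta^*+\kappa)$ during some interval $[jH,(j+1)H]$. Close this segment as follows: finish the current edge, make a tour of the doubled graph, and return to the starting point in the starting direction. This adds a length $w\le5L$ and gives a route $R$ of period $P=H+w$.

The visits to a point $x$ cut the original interval into pieces. Half the sum of their squared lengths is at most the age accumulated at $x$. The added walk visits $x$, so each gap of $R$ consists of at most one piece and some added time. The added times sum to $w$. Minkowski's inequality, applied over all points and gaps, gives

$$\sqrt{2P\,\overline\Delta(R)}\le\sqrt{2H(\Delta^*+\kappa)}+w\sqrt L.$$

Since $P\ge H$ and $5/\sqrt2<4$, a small enough $\kappa$ proves the claim. ∎

The next lemma brings the postman length into the analysis. Any stretch of a patrol can be completed to a route, so the length it misses cannot be too small.

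**Lemma 2.** *For every route, every $\lambda\ge0$ and every $t$ at which $\gamma(t)$ is not a node,*

$$
2y(t,\lambda)\ \ge\ T-\lambda-\operatorname{dist}\big(\gamma(t-\lambda),\gamma(t)\big)\ \ge\ T-\lambda-|g(t)-\lambda|. \tag{5}
$$

*Proof.* Subdivide the graph at $\gamma(t-\lambda)$ and $\gamma(t)$. This does not change $T$, because even degrees force the pieces of an edge to have multiplicities of equal parity.

Take the walk during $[t-\lambda,t]$, a shortest path between its ends, and two copies of each edge that the walk misses. This multigraph contains every edge and has even degrees. Its length is therefore at least $T$, which is the first inequality. The second holds because $\gamma(t)=\gamma(t-g(t))$ and the speed is one. ∎

**Lemma 3.** *Every connected graph satisfies $\Delta^*\ge\frac12L^2+\frac16(T-L)^2$.*

*Proof.* Put $\tau=T-L$. Fix a route $R$ and a time $t$, and write $g=g(t)$. We claim that

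$$
2\int_0^\infty y(t,\lambda)\,d\lambda\ge L^2+\tfrac12\big(\tau^2-(g-L)^2\big). \tag{6}
$$

If $|g-L|>\tau$, this follows from (4). Otherwise let $b=(T-g)/2\ge0$, so that $0\le L-b\le g$. By (4) and (5), $2y(t,\lambda)$ is at least

- $2(L-\lambda)$ on $[0,L-b]$;
- $2b$ on $[L-b,g]$;
- $T+g-2\lambda$ on $[g,g+b]$.

These bounds integrate to $(L^2-b^2)+2b(g-L+b)+b^2$, which equals the right side of (6).

Let $\sigma^2=2\overline\Delta(R)-L^2$. By (3), $\sigma^2=\mathbb E(g-L)^2$. Averaging (6) gives $\sigma^2\ge(\tau^2-\sigma^2)/2$, and so $\sigma^2\ge\tau^2/3$. Lemma 1 extends the bound to all policies. ∎

The following non-Eulerian graphs attain this bound.

**Example 1.** Let $\mathcal G_k$ have nodes $v_0,\dots,v_k$. Join each pair $v_{i-1},v_i$ by three *strands*, numbered 0, 1 and 2. Each strand is a two-edge path of length $1/k$. Then $L=3$. The only odd-degree nodes are $v_0$ and $v_k$, which are at distance 1, so $T=4$.

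Let the UAV sweep back and forth between $v_0$ and $v_k$, using the strands numbered $j\bmod3$ in sweep $j$. The period is 6, and a point at distance $z$ from $v_0$ has gaps $2+2z$ and $4-2z$. The AoI is

$$3\int_0^1\frac{(2+2z)^2+(4-2z)^2}{12}\,dz=\frac{14}3=\frac92+\frac16.$$

Lemma 3 shows that $\Delta^*=14/3$.

## 3. Approximation Schemes

Sections 3.1 and 3.2 give upper and lower bounds that account for bridges. We combine them in Section 3.3 to determine the ratio of the CPP scheme. Section 3.4 presents the scheme for minor-free graphs.

### 3.1. Upper Bound of AoI for Postman Routes

Fix a postman route $R^c$. Let $B$ be the set of interior points of bridges, and let $\beta$ be its length. Removing a point $x\in B$ splits $X$ into two *sides*. The route $R^c$ crosses $x$ exactly twice per period. Let $s(x)\le T/2$ and $T-s(x)$ be the times it spends on the two sides.

**Lemma 4 (Upper bound).** *We have $T\le(4L+2\beta)/3$ and*

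$$
\overline\Delta(R^c)\le\frac{TL}2-\frac1T\int_B s(x)\big(T-s(x)\big)\,dx. \tag{7}
$$

*Proof.* The first inequality is known; see [7] and [6, Lemma 7]. We recall a short derivation. By the theorem of Edmonds and Johnson [2], $T-L$ is the minimum of $\sum_e l(e)\xi_e$ over vectors $\xi\ge0$ that give weight at least 1 to every cut with an odd number of edges. Such a cut is a single bridge or has at least three edges. So we may take $\xi_e=1$ on bridges and $\xi_e=1/3$ elsewhere.

For (7), the gaps of any point sum to $T$, so its average age is at most $T/2$. A point of $B$ has gaps $s$ and $T-s$, so its average age is $T/2-s(T-s)/T$. ∎

In particular, $L^2/2\le\Delta^*\le\overline\Delta(R^c)\le L^2$.

### 3.2. Lower Bound of AoI on Graphs with Bridges

Lemma 3 will suffice when $T\le4L/3$, which covers all bridgeless graphs. In the remaining case we scale the lengths so that

$$T=4,\qquad 2\le L\le3. \tag{8}$$

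All gaps of the optimal route in Example 1 lie in $[2,4]$. We measure departures from this range by

$$\psi(a)=(2-a)_+^2+\tfrac67(a-4)_+^2+\tfrac47(a-4)_+ .$$

**Lemma 5.** *Under (8), every route $R$ satisfies*

$$3\overline\Delta(R)\ge8L-10+\tfrac74\,\mathbb E\,\psi(g).$$

*Proof.* See Appendix A. ∎

We next show that a bridge with a small side forces such departures. A brief trip to that side creates a short gap on the bridge, and a long trip creates short gaps inside the side. If trips are rare, the bridge has long gaps.

**Lemma 6.** *Under (8), every route $R$ satisfies*

$$\mathbb E\,\psi(g)\ge\int_B\big(\tfrac{20}{21}-s(x)\big)_+\,dx.$$

*Proof.* Let $B_0=\{x\in B:s(x)<20/21\}$. For $x\in B_0$, put $r(x)=20/21-s(x)$, and let $S_x$ be the side on which $R^c$ spends time $s(x)$. Let $\rho=2$ on $B_0$ and $\rho=1$ elsewhere. Since $R^c$ visits each point $z$ at least $\rho(z)$ times,

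$$\int_{S_x}\rho(z)\,dz\le s(x). \tag{9}$$

*Step 1: the sides containing a given point.* Let $A(z)=\{x\in B_0:z\in S_x\}$, and let $|A(z)|$ be its length. Two sides of bridge points are disjoint, are nested, or together cover $X$. Two sides $S_x,S_{x'}$ with $x,x'\in B_0$ cannot cover $X$, since $s(x)+s(x')<4$. Thus $A(z)$ is totally ordered by inclusion of sides. If $z\in B_0$, all these sides contain $S_z$.

For $x\in A(z)$, the points of $A(z)$ that precede $x$ lie in $S_x$. They lie outside $S_z$ when $z\in B_0$. Each is traversed twice by $R^c$. Their total length is therefore at most $s(x)/2$, and at most $(s(x)-s(z))/2$ when $z\in B_0$. Taking the supremum over $x$ gives

$$
\rho(z)\,|A(z)|\le
\begin{cases}r(z),&z\in B_0,\\ 1/2,&z\notin B_0.\end{cases} \tag{10}
$$

*Step 2: long trips create short gaps.* From now on, gaps refer to $R$. Call a gap of $x\in B_0$ *inner* if it is spent in $S_x$. Call all other gaps *outer*, including all gaps of points outside $B_0$. The UAV does not turn inside an edge, so inner and outer gaps alternate at each point of $B_0$. Put

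$$Q(z)=\sum_{a\text{ outer at }z}(1-a)_+ .$$

For a time interval $J$, let $n_z(J)$ count the outer gaps of $z$ contained in $J$. Then $z$ is visited at most $\rho(z)(1+n_z(J))$ times during $J$. If the UAV stays in $S_x$ throughout $J$, integrating this count and using (9) gives

$$\big(|J|-s(x)\big)_+\le\int_{S_x}\rho(z)\,n_z(J)\,dz.$$

Apply this to the intersections of $[t,t+1]$ with the inner gaps $I$ of $x$. These intervals have disjoint interiors, so

$$\sum_I\big(|I\cap[t,t+1]|-s(x)\big)_+\le\int_{S_x}\rho(z)\,n_z([t,t+1])\,dz.$$

Now integrate over $t$ in one period. An inner gap of length $a$ contributes $(a-s(x))_+(1-s(x))$ on the left. An outer gap of length $a$ is contained in $[t,t+1]$ for a set of times of measure $(1-a)_+$. Since $r(x)\le1-s(x)$, we obtain

$$r(x)\sum_{a\text{ inner at }x}(a-s(x))_+\le\int_{S_x}\rho\,Q.$$

Integrating over $x\in B_0$ and using (10) yields

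$$
\int_{B_0}r(x)\sum_{a\text{ inner at }x}(a-s(x))_+\,dx
\le\int_{B_0}rQ+\frac12\int_{X\setminus B_0}Q. \tag{11}
$$

*Step 3: summing over all gaps.* Let $c=4.05$ and $\eta=5.8$. Appendix B verifies that, for $a\ge0$, $0\le s\le20/21$ and $r=20/21-s$,

$$\psi(a)\ge\tfrac\eta2(1-a)_+, \tag{12}$$

$$\psi(a)\ge r\big[a-c+\eta(1-a)_+\big], \tag{13}$$

$$\psi(a)\ge r\big[a+c-\eta(a-s)_+\big]. \tag{14}$$

Use (12) for gaps at points outside $B_0$, (13) for outer gaps at points of $B_0$, and (14) for inner gaps. Sum over one period and integrate over $X$. The terms in $c$ cancel because inner and outer gaps alternate. The terms in $\eta$ have a nonnegative total by (11). The gaps at each point sum to $P$, so (2) gives $P\,\mathbb E\,\psi(g)\ge P\int_{B_0}r$. ∎

### 3.3. The Exact Ratio of the CPP Scheme

The CPP scheme [5, Algorithm 3] duplicates a shortest set of edges that makes all degrees even and returns any Eulerian cycle of the result. It runs in polynomial time [2], and its possible outputs are the postman routes.

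**Theorem 1.** *On every connected graph, every postman route $R^c$ satisfies*

$$\overline\Delta(R^c)\le\frac97\,\Delta^*.$$

*No smaller constant holds for all postman routes, even on bridgeless planar graphs.*

*Proof.* Put $\tau=T-L$. If $\tau\le L/3$, Lemmas 3 and 4 give

$$
18\Delta^*-14\overline\Delta(R^c)\ge9L^2+3\tau^2-7L(L+\tau)=(2L-\tau)(L-3\tau)\ge0.
$$

Otherwise, scale the lengths as in (8). Lemma 4 then gives $\beta\ge2(3-L)$. For every route $R$, Lemmas 4, 5 and 6 imply

$$
3\overline\Delta(R)-\frac73\overline\Delta(R^c)\ge-\frac{10}3(3-L)
+\frac74\int_B\Big[\Big(\frac{20}{21}-s\Big)_++\frac{s(4-s)}3\Big]dx.
$$

For $0\le s\le2$ we have $s(4-s)/3\ge\min\{s,1\}$, so the integrand is at least $20/21$. The right side is therefore at least

$$\tfrac53\big(\beta-2(3-L)\big)\ge0.$$

Lemma 1 completes the proof of the upper bound.

For tightness, take the graph $\mathcal G_k$ of Example 1. From each $v_{i-1}$, go forth and back along strand 0 and then forward along strand 1. On reaching $v_k$, return to $v_0$ along the strands numbered 2. This route has length 4, so it is a postman route. Every non-node point has a gap of length at least $4-2/k$. The AoI is thus at least $3(4-2/k)^2/8$, which tends to 6, while $\Delta^*=14/3$. ∎

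Theorem 1 holds for every choice of the Eulerian cycle. It therefore also lowers the guarantee of the heuristic in [5, Algorithm 4] from 2 to $9/7$.

### 3.4. An Approximation Scheme for Minor-Free Graphs

Our second scheme searches among routes that may traverse an edge many times. It enumerates a coarse timetable and fills it in by dynamic programming. Reducing a latency objective to a bounded number of walks is in the spirit of Sitters [8]. Contracting a light edge set to obtain bounded treewidth follows Klein [9]. We use the following theorem of Demaine, Hajiaghayi and Kawarabayashi [10].

> For each fixed graph $M$ and every integer $k\ge2$, the edges of an $M$-minor-free graph can be partitioned in polynomial time into $k$ classes such that contracting any one class leaves treewidth $O_M(k)$.

The analysis uses *paused routes*, which may wait at nodes. Their AoI is still given by (1). The next lemma lets us insert and remove the pauses.

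**Lemma 7.** *(a) Inserting pauses of total duration $w$ per period raises the AoI by at most $wL$.*

*(b) If a paused route has AoI at most $L^2$, deleting its pauses does not raise its AoI.*

*Proof.* (a) At each point, the gaps $a_j$ grow by amounts $w_j$ that sum to $w$. The accumulated age grows by at most $\sum_jw_j(a_j+w_j)\le w(P+w)$. Integrate over $X$ and divide by the new period $P+w$.

(b) Delete one pause, of duration $w$. Let $a(x)$ be the length of the resulting gap of $x$ that contains the instant of deletion. It is the time since the last visit plus the time until the next. Each of these integrates to at least $L^2/2$, because (4) holds in both directions of time. The accumulated age thus falls by at least $w\int_Xa(x)\,dx\ge wL^2$, while the period falls by $w$. An average that is at most $L^2$ cannot increase. Repeat for the other pauses. ∎

Scale the lengths so that $L=1$. Fix a rational $\varepsilon\in(0,1]$ and set

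$$K=\varepsilon^{-2}+5,\qquad\delta=\varepsilon/K\le\varepsilon/6.$$

Apply the partition theorem with $k=\lceil2/\delta^2\rceil$, and let $Z$ be the lightest class. Then $l(Z)\le\delta^2/2$, and $\mathcal G/Z$ has bounded treewidth. We keep loops and parallel edges in $\mathcal G/Z$. Let $\tilde l(e)$ be $l(e)$ rounded down to a multiple of $\delta^2/(2|E|)$.

**Definition 1.** A *timetable* is a cyclic sequence $(d_1,e_1,\dots,d_N,e_N)$ with $1\le N\le2K/\delta$. Each $e_i$ is an oriented edge of $\mathcal G$, and each $d_i$ is a multiple of $\delta^2$ in $[2\delta^2,2\delta]$. The traversal of $e_i$ is preceded by *slot* $i$, of duration $d_i$. In this slot the UAV must move from the head $p_i$ of $e_{i-1}$ to the tail $q_i$ of $e_i$.

**Definition 2.** A *plan* for a timetable consists of vectors $m_1,\dots,m_N\in\{0,1,2\}^{E\setminus Z}$ such that:

1. $m_i$ counts the edge traversals of a possibly empty walk in $\mathcal G/Z$ between the images of $p_i$ and $q_i$;
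2. $\sum_em_i(e)\tilde l(e)\le d_i-2\delta^2$ for each $i$;
3. each edge $e\notin Z$ is one of the $e_i$ or has $m_i(e)>0$ for some $i$.

Its *cost* is the AoI of the edges outside $Z$ when the $e_i$ are traversed on schedule and every edge with $m_i(e)>0$ is refreshed instantly at the start of slot $i$.

**Lemma 8.** *For fixed $M$ and $\varepsilon$, a cheapest plan for a given timetable can be found in polynomial time, if a plan exists. Every plan lifts in polynomial time to a paused route that follows the timetable and traverses each $e\notin Z$ exactly $m_i(e)$ times in slot $i$.*

*Proof.* The cost is a sum over edges. The term of $e$ depends only on the timetable and on $(m_1(e),\dots,m_N(e))$, and it is computed by integrating a quadratic. By Euler's theorem, condition 1 says that the used edges and the two terminals form a connected multigraph with prescribed degree parities.

Compute a tree decomposition of $\mathcal G/Z$ of bounded width [11], and add the at most $2N$ terminals to every bag. Process the decomposition from the leaves, choosing all $N$ multiplicities of an edge when it is introduced, subject to condition 3. For each $i$, a state records:

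- the used nodes of the bag and their degree parities;
- their partition into connected components;
- the rounded length used so far, which has $O(|E|/\delta)$ possible values.

For each state we keep the least cost. A node may leave the bags only if, for every $i$, it has even degree and is either unused or connected to a remaining bag node. When two branches are joined, we add costs, lengths and parities, and merge the partitions. Conditions 1 and 2 are checked at the root. Since $N$ and the width are constants, there are polynomially many states.

To lift a plan, consider slot $i$ and take $m_i(e)$ copies of each $e\notin Z$. Add two copies of every edge in each component of $(V,Z)$ that the contracted walk visits, including its end components. The result is connected and contains $p_i$ and $q_i$.

Within each component, an even number of nodes have the wrong parity for a walk from $p_i$ to $q_i$. A spanning tree of the component has an edge subset whose odd-degree nodes are exactly these. Delete one copy of each edge in that subset. Connectivity is preserved, and there is now an Eulerian trail from $p_i$ to $q_i$. Its length is at most

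$$(d_i-2\delta^2)+\delta^2+2l(Z)\le d_i.$$

Fill the rest of the slot with a pause.

Finally, each component of $(V,Z)$ is incident with an edge outside $Z$. By condition 3, it is visited in some slot. The lift therefore traverses every edge of $\mathcal G$. ∎

**Algorithm 1: The timetable scheme**

1. **Input:** an $M$-minor-free graph $\mathcal G$ and an accuracy $\varepsilon$.
2. Compute $Z$, and record a postman route as the first candidate.
3. For each timetable that has a plan, find a cheapest plan, lift it, and delete the pauses. Record the resulting route.
4. **Output:** the recorded route of least AoI, evaluated by (1).

**Theorem 2.** *Fix a graph $M$ and a rational $\varepsilon\in(0,1]$. On connected $M$-minor-free graphs with positive rational edge lengths, Algorithm 1 runs in polynomial time and returns a route $R$ with*

$$\overline\Delta(R)\le(1+64\varepsilon)\Delta^*.$$

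*Proof.* There are $(|E|/\delta)^{O(K/\delta)}$ timetables, so Lemma 8 gives the running time.

We first compare costs with true ages. Suppose a paused route follows a timetable and, outside $Z$, uses in each slot $i$ exactly the edges with $m_i(e)>0$. At each point outside $Z$, every true visit is within $2\delta$ of a refresh, and conversely. Hence either age at time $t+2\delta$ is at most the other age at time $t$ plus $4\delta$. The cost of the plan thus differs from the true AoI of $E\setminus Z$ by at most $4\delta$.

Apply Lemma 1 with $H=\varepsilon^{-2}$. Since $\Delta^*\le1$, it gives a route of period at most $K$ and AoI at most $\Delta^*+24\varepsilon$. Mark the edge traversals in progress at times $0,\delta,2\delta,\dots$ within one period. There are $N\le2K/\delta$ of them. They are separated by possibly empty walks $W_i$ of length at most $\delta$.

Let $d_i$ be the multiple of $\delta^2$ in $[l(W_i)+2\delta^2,\ l(W_i)+3\delta^2)$, and pad $W_i$ to duration $d_i$ with a pause. This defines a timetable. The pauses total at most $3N\delta^2\le6\varepsilon$. The period is now at most $K+6$, and by Lemma 7(a) the AoI is at most $\Delta^*+30\varepsilon$.

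Project each $W_i$ to $\mathcal G/Z$, and reduce each positive multiplicity to 1 or 2 while keeping its parity. This gives a plan of cost at most $\Delta^*+30\varepsilon+4\delta$. In the lift of a cheapest plan for this timetable, the edges of $Z$ contribute at most $l(Z)(K+6)\le\delta$ to the AoI. The lift therefore has AoI at most

$$\Delta^*+30\varepsilon+9\delta\le\Delta^*+32\varepsilon.$$

If its AoI is at most 1, Lemma 7(b) shows that deleting the pauses preserves this bound. Otherwise the postman route is better than the lift. The theorem follows because $\Delta^*\ge1/2$. ∎

Planar graphs exclude $K_5$ as a minor, so Theorem 2 applies to them. The exponent of the running time grows with $1/\varepsilon$, and we do not claim that this scheme is practical.

## 4. Hardness of Approximation

We now show that Theorem 2 does not extend to all graphs unless P = NP. We start from a symmetric form of gap satisfiability, obtained by the expander technique of Papadimitriou and Yannakakis [12]. Call a CNF formula *symmetric* if negating all literals permutes its clauses.

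**Lemma 9.** *For some $\theta>0$, it is NP-hard to distinguish satisfiable formulas from formulas in which every assignment violates at least a $\theta$ fraction of the clauses. This holds for symmetric formulas with two or four literals per clause and a bounded number of occurrences per variable.*

*Proof.* Such a gap is known for 3-CNF formulas in which each variable occurs five times [13]. Given one, replace each clause $C$ by $C\vee z_C$, where $z_C$ is a new variable. Also add the clause obtained by negating its four literals.

Place on the original clauses a bounded-degree graph in which every set $U$ of at most half the vertices has at least $h|U|$ outgoing edges, for a constant $h>0$. Such graphs of every order can be built in polynomial time; see [14]. For each edge $CC'$, add the clauses $z_C\vee\neg z_{C'}$ and $\neg z_C\vee z_{C'}$.

A satisfying assignment extends by setting every $z_C$ to false. Conversely, suppose an assignment violates $q$ new clauses. By symmetry, we may assume that at most half of the $z_C$ are true. Then at most $q/h$ of them are true, so at most $q+q/h$ original clauses are violated. The number of clauses has grown by only a constant factor. ∎

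The reduction encodes truth values by alternating edges of a cycle, as in classical Hamiltonicity reductions such as [15].

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that approximating $\Delta^*$ within a factor $1+\varepsilon_0$ is NP-hard, even on connected bipartite graphs with unit edge lengths. Hence general graphs admit no PTAS unless P = NP.*

*Proof.* Take $k$ variable-disjoint copies of a formula from Lemma 9, where the constant $k$ is chosen at the end. Copying preserves $\theta$ and the occurrence bound. All implied constants below are independent of $k$.

*Construction.* The graph has one *hub*, some *cubic nodes* of degree three, and some *midpoints* of degree two. A *link* between two cubic nodes is a two-edge path through a new midpoint. A link between a cubic node and the hub is a single edge. A *tie* between nodes $p$ and $q$ consists of new cubic nodes $p',q'$, two *end links* $pp'$ and $q'q$, and two parallel *middle links* between $p'$ and $q'$.

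1. For each variable, form a cycle of links with six consecutive cubic nodes $v_1,\dots,v_6$ per occurrence. Call the links alternately odd and even, with each $v_1v_2$ odd.
2. The *literal link* of an occurrence is $v_2v_3$ if it is positive and $v_3v_4$ if it is negative. Tie the other four nodes of the occurrence to the hub.
3. For each clause, join its literal links into a ring by tying the second end of each to the first end of the next.

Let $n$ be the number of cubic nodes. It is proportional to the number of clauses. Every edge has exactly one cubic end, so the graph is bipartite and $L=3n$. A route repeats an edge at every cubic node, so $T\ge4n$. Every point is within constant distance of the hub, so $X$ has diameter at most a constant $D$.

*Satisfiable case.* Given a satisfying assignment, select the odd links of true variables and the even links of false variables. In each tie, select both end links and one middle link. Every cubic node then has degree two, and all degrees are even. A literal link is selected exactly when its literal is false.

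Each clause has a true literal, so its ring breaks into paths. Their ends are joined by selected cycle links to nodes tied to the hub. Thus the selected edges in each copy of the formula form a closed trail through the hub, of length $2n/k$.

By symmetry, the complementary assignment is also satisfying. Make a second selection from it, using the other middle links. The two selections cover all edges and share exactly the $n$ edges of the end links.

Traverse the first selection copy by copy, and then the second in the same order. The period is $4n$. Points on shared edges have gaps $2n\pm d$ with $0\le d\le2n/k$. All other points have a single gap. By (1),

$$\Delta^*\le n\Big(n+\frac n{k^2}\Big)+2n\cdot2n=\Big(5+\frac1{k^2}\Big)n^2. \tag{15}$$

*Unsatisfiable case.* We claim that there is a constant $\alpha\in(0,1)$ such that, for all large $n$, every route satisfies

$$y(t,2n)\ge(1+\alpha)n\quad\text{for all }t. \tag{16}$$

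Suppose instead that a stretch of duration $2n$ covers length more than $(2-\alpha)n$. Extend it to a closed walk $W$ through the hub of length $2n+O(1)$. At most $\alpha n+O(1)$ edges are repeated in $W$.

Call a cubic node *good* if its edges have multiplicities $1,1,0$ in $W$. A cubic node with no repeated edge is good or unvisited. Counting the covered edges at their cubic ends gives

$$(2-\alpha)n\le2\cdot\#\{\text{good nodes}\}+3\alpha n+O(1).$$

So at most $2\alpha n+O(1)$ cubic nodes are not good.

Call a variable *clean* if all cubic nodes on its cycle, and the two new nodes of each attached tie, are good. By parity at its midpoint, a link between good nodes is used once in full or not at all. A tie attached to a clean variable cannot use both middle links, since they would form a component of $W$ without the hub. It therefore uses one middle link and both end links.

It follows that the used links on a clean variable's cycle alternate, which defines a truth value. Assign the other variables arbitrarily. If a clause with only clean variables were violated, its ring would be a component of $W$ without the hub. Each cubic node affects at most two variables, and occurrences are bounded. Thus only $O(\alpha n+1)$ clauses are violated. For small $\alpha$ and large $n$ this contradicts the gap $\theta$, proving (16).

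We now integrate $y(t,\lambda)$ using three bounds:

- $y\ge3n-\lambda$ on $[0,(2-\alpha)n]$, by (4);
- $y\ge(1+\alpha)n$ on $[(2-\alpha)n,2n]$, by (16) and monotonicity;
- $y\ge(4n-D-\lambda)/2$ on $[2n,4n-D]$, by Lemma 2.

Together with Lemma 1, this gives

$$
\Delta^*\ge4n^2+\frac{\alpha^2n^2}2+\frac{(2n-D)^2}4\ge\Big(5+\frac{\alpha^2}2-\frac Dn\Big)n^2. \tag{17}
$$

Since $n\ge k$, a large constant $k$ ensures both (16) and $k^{-2}+D/n\le\alpha^2/4$. Then (15) and (17) differ by a constant factor greater than 1. The AoI of a given route is computable in polynomial time, so the hardness also applies to finding routes. ∎

## 5. Conclusions and Future Research

For a single unit-speed UAV, we showed that postman routes approximate the minimum time-average edge AoI with worst-case ratio exactly $9/7$. The problem has a PTAS on graphs that exclude a fixed minor, and it has none on general graphs unless P = NP.

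The best polynomial-time ratio on general graphs remains open. Our tight example uses an unfavorable Eulerian cycle, so a careful choice among postman routes might do better than $9/7$. Other directions include a faster scheme for planar grids, several UAVs, and edges of unequal importance.

## Appendix A. Proof of Lemma 5

Put $u=L-2$ and $v=3-L$, so that $u,v\ge0$ and $u+v=1$. For a time $t$, define

$$z=g(t)-2,\qquad\Gamma=2\int_2^4y(t,\lambda)\,d\lambda,$$

$$\Phi=\tfrac32z^2-z_+^2+(z-2)_+^2+\Gamma-(1-uv)z-u-u^2v.$$

By (3),

$$
\mathbb E\,z=u,\qquad
\tfrac32\mathbb E\,z^2=3\overline\Delta(R)-6-6u,\qquad
\mathbb E\,\Gamma=\mathbb E\big[z_+^2-(z-2)_+^2\big].
$$

Hence $\mathbb E\,\Phi=3\overline\Delta(R)-6-8u=3\overline\Delta(R)-(8L-10)$. It suffices to prove $\Phi\ge\frac74\psi(g)$ pointwise. Note that (4) always gives $\Gamma\ge u^2$.

*Case 1: $g=4+w$ with $w\ge0$.* Substituting $\Gamma\ge u^2$ gives

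$$\Phi\ge\tfrac32w^2+w+uvw+uv^2\ge\tfrac32w^2+w=\tfrac74\psi(g).$$

*Case 2: $2\le g\le4$.* Here $0\le z\le2$ and $\psi(g)=0$. Let $b=uz/2$. By (4) and (5), $2y$ is at least $2(L-\lambda)$ on $[2,2+b]$, at least $2-z$ on $[2+b,g]$, and at least $4+g-2\lambda$ on $[g,2+g/2]$. Thus

$$
\begin{aligned}
\Gamma&\ge2ub-b^2+(2-z)(z-b)+(1-z/2)^2\\
&=1+(1-uv)z-\tfrac12z^2-\tfrac14v^2z^2.
\end{aligned}
$$

Since $1-u-u^2v=v^2(1+u)$, we get $\Phi\ge v^2(1+u-z^2/4)\ge0$.

*Case 3: $g=2-w$ with $0\le w\le2$.* Here $\psi(g)=w^2$. Integrating (5) over $[2,2+g/2]$ gives $\Gamma\ge(1-w/2)^2$. If $w\le2v$, it follows that

$$\Phi-\tfrac74w^2\ge v^2(1+u)-uvw\ge v^3\ge0.$$

If $2v\le w\le2$, we use $\Gamma\ge u^2$ instead:

$$\Phi-\tfrac74w^2\ge-\tfrac14w^2+(1-uv)w-uv(1+u).$$

The right side is concave in $w$. At $w=2v$ it equals $v^3\ge0$. At $w=2$ it equals $1-uv(3+u)\ge1-4uv\ge0$. It is therefore nonnegative on the whole interval. ∎

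## Appendix B. Proof of Inequalities (12)–(14)

Recall that $c=4.05$, $\eta=5.8$ and $0\le r=20/21-s\le20/21$. Since $(2-a)^2=4(1-a)+a^2$, we have $\psi(a)\ge4(1-a)_+$. This proves (12).

For (13), consider three ranges.

- If $0\le a\le1$, the bracket equals $1.75-4.8a\le4(1-a)$. The right side is thus at most $4(1-a)\le\psi(a)$.
- If $1\le a\le c$, the bracket is nonpositive.
- If $a=4+w\ge c$, the right side is at most $(20w-1)/21$, while $\psi(a)=(18w^2+12w)/21$. The difference is $(18w^2-8w+1)/21$, which is positive because $8^2<4\cdot18$.

For (14), use $(a-s)_+\ge a-s$ and $c+\frac{20}{21}\eta<9.6$. The right side is at most

$$
r\big[4.8(2-a)-\eta r\big]\le\frac{4.8^2}{4\eta}(2-a)_+^2=\frac{23.04}{23.2}(2-a)_+^2\le\psi(a).\qquad∎
$$
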